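# THE VALUE OF FEEDBACK, AND NEARLY OPTIMAL TIMETABLES, FOR ON/OFF CONTROL OF LARGE QUEUEING NETWORKS IN HEAVY TRAFFIC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single class open networks in heavy traffic, with arbitrary routing, constant rates and unlimited buffers. Inputs, links and processors can be switched off at a fixed cost. The limit is an impulse control problem with one dimension for each station.

For the discounted cost, let $V$ be the optimum for a controller who knows the entire future, and let $k>0$ be the least switching cost. We show that, in natural units, some timetable fixed in advance costs at most $V+O(\sqrt{1+V/k})$, up to a logarithmic factor. Only the logarithm depends explicitly on the size of the network, and the square root cannot be improved. The holding cost must be Lipschitz in a norm determined by the routing; the total population and value-added costs qualify.

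For the average cost, with linear holding costs that do not increase on average at a service, we show that periodic shedding of customers is asymptotically optimal when there are many bottlenecks, few shedding points and bounded switching costs. For balanced Jackson networks with one shedding point, this gives an explicit formula for the optimal cost, which does not depend on the routing and extends to holding costs of small total variation. The two general bounds are carried over to physical networks as the traffic becomes heavy, the second in the absence of link switches.

**Key Words:** Queueing networks, heavy traffic, impulse control, open loop control, reflected Brownian motion, Gaussian concentration, average cost per unit time.

## 1. Introduction

Kushner and Ramachandran [1] considered networks of Reiman's type [2] in which a manager can close an input, divert a link to the exterior or stop a processor. A fixed amount is paid for each action, and a price for each lost customer. For two stations in tandem, they showed that good policies for the heavy traffic limit are good for the physical system, and they proposed computing them on a grid. General routing and the average cost were left aside, and they remarked that little was known about the good policies themselves.

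The convergence theory is now extensive; see [3], [4]. But the limit for $K$ stations is a control problem in $K$ dimensions. Grids are of no use when $K$ is large, and recent work has turned to neural approximations [5]. For small systems feedback is known to be valuable [8], and there is a long discussion of feedback versus scheduled release in manufacturing [6], [7].

We ask how much feedback can be worth in a large network. Throughout, the buffers are unlimited and the rates do not depend on the state. In these respects our model is narrower than that of [1]. The routing and the number of stations are arbitrary.

Call a policy a *timetable* if the times and sizes of all its actions are fixed in advance. Call it *clairvoyant* if it may use the whole future of the noise. There are three main results.

(i) For the discounted cost, with positive switching costs and the holding costs of (A2.2) below, the best timetable and the best clairvoyant policy differ by at most the square root of the number of switches one can afford, up to a logarithm (Theorem 4.2). This order is attained (Theorem 4.4). For balanced networks of $K$ comparable stations and fixed prices, the relative difference is $O(K^{-1/4}\sqrt{\log K})$ (Corollary 4.3).

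(ii) For the average cost, with the holding costs of (A2.3), we compare all policies with shedding at a constant rate. In a balanced network with $K$ comparable stations and one shedding point, no policy gains more than a fraction $O(K^{-1/3})$, up to a logarithm, even if switching is free. The cost of approximating the constant rate by periodic closures is explicit (Theorem 5.3).

(iii) For a balanced Jackson network with one shedding point, input rate $\lambda$, price $q$ and holding costs $h_j$ of small total variation, the optimal average cost is asymptotic to $2(\lambda q\sum h_j)^{1/2}$, apart from an explicit switching term (Theorem 5.4).

Open loop policies are known to be asymptotically optimal under fluid scaling [9] and in inventory models with long lead times [10]. Here, in contrast, the entire cost of a balanced network is caused by noise, and controls act without delay. We know of no earlier result in which the ratio of open loop to optimal cost tends to one for Brownian networks with general routing.

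The main step is a variance bound. The population is a supremum of linear functionals of the noise, and their variances are bounded in terms of the *external* arrival rate, however many stations generate noise. Thus each timetable has a well concentrated cost. A controller can gain only by choosing among timetables, and it has few effective choices.

Several ingredients are borrowed. The supremum formula is the linear programming dual of the least element property of the reflection map [11], [12]; for a tandem line it is the last passage formula of [13]. The routing chain was used for high dimensional estimates in [14], and dimension free concentration for normal reflection is in [15]. The bound on the effect of a data dependent choice is of the kind in [16].

Section 2 describes the problem and Section 3 gives the representation. Sections 4 and 5 treat the discounted and average costs for the limit problem. Section 6 returns to the physical network.

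## 2. Problem Description and Assumptions

Write $|y|=\sum|y_j|$, and let $e_j$ be the unit vectors. Inequalities between vectors are componentwise. Until Section 6, $C$ denotes absolute constants. Paths are right continuous with left limits, and vanish at negative times.

There are $K$ stations, with routing matrix $P=\{p_{ij}\}$ and external arrival rates $\lambda_j\ge0$. Station $j$ is an *entrance* if $\lambda_j>0$. Put $R=\mathrm{Id}-P'$.

**A2.1.** *$P$ is substochastic with spectral radius less than one, and $\mu=R^{-1}\lambda$ is strictly positive.*

The $\mu_j$ are the limiting service rates. Let $m$ be the largest column sum of $R^{-1}$, that is, the largest mean number of remaining services. Let $\rho_j=\mu_j/(R^{-1})_{jj}$ be the arrival rate of customers who visit $j$ at least once.

The net input is $Z(t)=bt+W(t)$, where $W$ is a Wiener process with Reiman's covariance $\Sigma$:

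$$z'\Sigma z=\sum_j\lambda_jc^a_jz_j^2+\sum_j\mu_jc^s_j(z_j-(Pz)_j)^2+\sum_j\mu_j\big[(Pz^2)_j-(Pz)_j^2\big].\tag{2.1}$$

Here $z^2=(z_j^2)$, and $c^a_j,c^s_j$ are the squared coefficients of variation of the interarrival and service times. Put $c_0=2+\max c^a_j+\max c^s_j$. The network is *balanced* if $b=0$.

We use the following facts from [11] and [12, Theorem 7.2]. For each path $y$ there is a unique nondecreasing $Y$ such that $\Gamma(y)=y+RY\ge0$ and $Y_j$ increases only when $\Gamma(y)_j=0$. It is the least nondecreasing $Y$ with $y+RY\ge0$, and it is a Lipschitz function of $y$ in the supremum norm.

**Controls.** There is a given set of switches $\alpha$, on inputs, on links with $p_{ij}>0$, and on processors. There are at most $3K^2$ of them.

- Closing an input or a link into $j$ sheds customers. It has direction $v_\alpha=-e_j$ and price $q_\alpha>0$.
- Stopping processor $j$ has direction $v_\alpha=Re_j$ and price $q_\alpha=0$.

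Each use of $\alpha$ also costs $k_\alpha\ge0$.

A policy is a sequence $\pi=\{\tau_n,\alpha_n,a_n\}$ of nondecreasing times, switches and sizes, with finitely many terms in each bounded interval. The state $X$ is the reflection of $x+Z(t)+\sum_{\tau_n\le t}a_nv_{\alpha_n}$. As in [1], simultaneous impulses act in their given order. Formally, each is applied in an inserted interval of artificial time on which $Z$ is frozen. Lemma 3.4 shows that holding several switches off together adds nothing. We have

$$X(t)=x+Z(t)+RI(t)-L(t)\ge0,\tag{2.2}$$

where the total idleness $I$ and the loss $L$ are nondecreasing.

A timetable is a nonrandom policy. A clairvoyant policy is any random policy defined on the same probability space as $W$. The discounted cost is

$$J(\pi)=E\int_0^\infty e^{-t}F(X(t))\,dt+E\sum_ne^{-\tau_n}(k_{\alpha_n}+q_{\alpha_n}a_n).$$

Let $V^c\le V\le V^o$ be its infima over clairvoyant policies, non-anticipative policies and timetables. The average cost is the $\limsup$ of the expected undiscounted cost on $[0,t]$ divided by $t$. Its infima are $\gamma^c\le\gamma\le\gamma^o$.

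Define

$$\mathcal C=\{z:\ 0\le z\le1,\ z\ge Pz\},\qquad \|y\|=\max_{z\in\mathcal C}|z\cdot y|.$$

Since $\mathcal C$ spans $\mathbb R^K$, this is a norm. For the discounted cost we use

**A2.2.** *$|\lambda|=1$ and $|F(x)-F(\tilde x)|\le\|x-\tilde x\|$. All $k_\alpha\ge k>0$. The number $B\ge e$ is an upper bound for $K$, $m$, $|b|$, $1/k$ and the reciprocals of the shedding prices, and $F(x)\ge|x|/B$.*

**Comment on (A2.2).** The discount rate, the total input rate and the Lipschitz constant are made equal to one by the choice of units. The number $B$ will appear only in a logarithm.

The total population has Lipschitz constant one. If $F(x)=h\cdot x$, with $h_j\ge h_i>0$ whenever $p_{ij}>0$, then the constant is at most $2\max h_j$, because $\mathbf 1-h/\max h_j\in\mathcal C$.

For the average cost we use

**A2.3.** *$F(x)=h\cdot x$, with $h\in\mathcal C$ strictly positive. Each entrance has an input switch.*

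## 3. A Dual Representation for $X(\cdot)$

Fix $h\in\mathcal C$. Let $\mathcal Z$ be the set of nonincreasing right continuous step functions $z:[0,\infty)\to\mathcal C$ with $z\le h$, finitely many steps and bounded support. Let $\mathcal Z_T$ consist of those which vanish on $[T,\infty)$. Put

$$\langle z,y\rangle_t=\int_{[0,t]}z(t-s)\cdot dy(s).$$

This is a finite sum of increments. Summation by parts gives

$$|\langle z,y\rangle_t|\le2\sum_j\sup_{s\le t}|y_j(s)|,\qquad\text{and}\qquad \langle z,y\rangle_t\le h\cdot y(t)\ \text{ if }y\ge0.\tag{3.1}$$

**Lemma 3.1.** *If $X=y+RI\ge0$ with $I$ nondecreasing, then $h\cdot X(t)\ge\sup_{z\in\mathcal Z}\langle z,y\rangle_t$. Equality holds if $X=\Gamma(y)$.*

**Proof.** Since $R'z\ge0$, we have $\langle z,y\rangle_t\le\langle z,X\rangle_t\le h\cdot X(t)$.

For the equality, first let $y$ be a step path with jumps $y_0,\dots,y_n$ in $[0,t]$. Consider the linear program

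$$\text{minimize }h\cdot x_n\quad\text{subject to}\quad x_i=x_{i-1}+y_i+R\iota_i,\quad x_i\ge0,\quad\iota_i\ge0,\quad x_{-1}=0.$$

Its objective equals $h\cdot y(t)+(R'h)\cdot\sum\iota_i$, and $R'h\ge0$. By the least element property, its value is $h\cdot\Gamma(y)(t)$.

The dual program maximizes $\sum z_i\cdot y_i$ subject to $z_0\le\dots\le z_n\le h$ and $z_i\ge Pz_i$. The last constraint implies $z_i\ge0$. This proves the equality for step paths. The general case follows by uniform approximation, using (3.1) and the continuity of $\Gamma$. Q.E.D.

Applying the lemma to every $h\in\mathcal C$ gives

$$\|\Gamma(y)(t)-\Gamma(\tilde y)(t)\|\le\sup_z|\langle z,y-\tilde y\rangle_t|,\tag{3.2}$$

where $z$ ranges over the class $\mathcal Z$ for $h=\mathbf 1$. The next lemma is the reason that the size of the network drops out.

**Lemma 3.2.** *For $z\in\mathcal C$, we have $z'\Sigma z\le c_0\,\lambda\cdot z$, and $\lambda\cdot z\ge\rho_jz_j$ for each $j$.*

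**Proof.** Put $g=z-Pz$. Then $0\le g\le1$ and $\mu\cdot g=(R\mu)\cdot z=\lambda\cdot z$. So the first two sums in (2.1) are at most $(\max c^a_j)\lambda\cdot z$ and $(\max c^s_j)\lambda\cdot z$. Since $P'\mu\le\mu$, the third is at most

$$\sum_j\mu_j\big[z_j^2-(Pz)_j^2\big]\le2\mu\cdot g=2\lambda\cdot z.$$

Along a customer's route, $z$ is a nonnegative supermartingale, taken to be zero after exit. Hence $z_i$ is at least $z_j$ times the probability of reaching $j$ from $i$. Multiply by $\lambda_i$ and sum. Q.E.D.

For $h>0$, put $\rho=\min_j\rho_jh_j$. A small extra loss makes the network forget its past at a definite rate.

**Lemma 3.3.** *Let $g>0$ and $Q=h\cdot\Gamma(\tilde y)$, where $\tilde y(t)=y(t)-g\lambda t$. Then*

$$Q(t+T)\le(Q(t)-g\rho T)^++\sup_{z\in\mathcal Z_T}\langle z,y\rangle_{t+T}.$$

**Proof.** Take $z\in\mathcal Z$, and put $\zeta=\max_jz_j(T)/h_j\le1$. The function $z(T+\cdot)$ is $\zeta$ times a member of $\mathcal Z$, so it contributes at most $\zeta Q(t)$ to $\langle z,\tilde y\rangle_{t+T}$. The remaining part $z1_{[0,T)}$ is in $\mathcal Z_T$, and $\int_0^T\lambda\cdot z\ge\rho\zeta T$ by Lemma 3.2. Now use Lemma 3.1. Q.E.D.

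The last lemma reduces the multiple simultaneous impulses of [1] to one use of each switch.

**Lemma 3.4.** *Let $x,l,\iota\ge0$, and let $U$ be a set of stations. Suppose that $\tilde x=x-l+R\iota\ge0$ and $\tilde x_j\iota_j=0$ for $j\notin U$. Starting at $x$, shed $l$ in any pieces, and then stop each processor $j\in U$ once, so as to bring its cumulative idleness to $\iota_j$. The resulting state is $\tilde x$.*

**Proof.** At each step, raising the cumulative idleness to $\iota$ would make the state nonnegative. By the least element property and induction, the cumulative idleness never exceeds $\iota$.

Let $\delta\ge0$ be the final deficit. It vanishes on $U$. If $\delta_j>0$, then $\tilde x_j=0$, and so $(R\delta)_j\le0$. Thus $\delta\le P'\delta$, and (A2.1) gives $\delta=0$. Q.E.D.

We will use Gaussian concentration [17, Chapter 5] in the following form. Let $\xi$ be a $\sqrt v$-Lipschitz function of a standard Gaussian vector, or an integrable supremum of a separable Gaussian family with variances at most $v$. Then

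$$E\exp\kappa(\xi-E\xi)\le\exp(\kappa^2v/2),\qquad\kappa\in\mathbb R.\tag{3.3}$$

## 4. The Discounted Cost: A Square Root Bound

Given any policy, run it on a simulated network and apply the resulting actions to the real one, whose noise is independent. The switching and loss costs have the same distribution as before. The next lemma bounds the change in the holding cost.

**Lemma 4.1.** *Assume* (A2.1) *and* (A2.2). *Let $\pi$ be clairvoyant. Let $\tilde X$ be the state obtained from the same impulses and a copy $\tilde W$ of $W$ which is independent of $\pi$. Let $\nu(t)$ and $A(t)$ be the mean number and the mean total size of the impulses in $[0,t]$, both finite. Then*

$$|EF(X(t))-EF(\tilde X(t))|\le C\big[c_0(1+t)(1+\nu(t))\Lambda(t)\big]^{1/2},$$

*where $\Lambda(t)=\log\big[B(1+t)(1+\nu(t))(1+A(t))\big]$.*

**Proof.** Fix $t$, and write $\nu,A$ for $\nu(t),A(t)$. Let $N$ be the number of impulses in $[0,t]$.

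(a) *Rounding.* Divide $[0,t]$ into $n_0=\lceil B^4(1+t)\rceil$ equal cells. On each cell, replace $Z$ by its value at the right endpoint. Round each impulse size down to a multiple of $\eta=1/(1+\nu)$.

The state at time $t$ now depends only on the increments of $W$ over the cells and on a finite word $\hat w$. This word lists, in order, the cell, the switch and the integer $\lfloor a_n/\eta\rfloor$ of each impulse. Write $G(\hat w,W)$ for the value of $F$ at this state.

For $z\in\mathcal C$ we have $|z\cdot v_\alpha|\le1$. By (3.1) and (3.2), applied in the artificial time scale,

$$|F(X(t))-G(\hat w,W)|\le\eta N+2\sum_j\omega_j,$$

where $\omega_j$ is the largest oscillation of $Z_j$ on a cell. A fourth moment bound gives

$$E\omega_j\le|b_j|t/n_0+C(\Sigma_{jj}t)^{1/2}n_0^{-1/4}.$$

By (2.1), $\Sigma_{jj}\le2c_0\mu_j$, and $|\mu|\le m$. Hence $\sum_j\Sigma_{jj}^{1/2}\le(2c_0)^{1/2}B$. The mean rounding error is therefore at most $1+C\sqrt{c_0t}$. The same holds for $\tilde X$ and $\tilde W$.

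(b) *Concentration.* Fix a word $w$. Write the increments of $W$ as $(t\Sigma/n_0)^{1/2}\xi_i$, with the $\xi_i$ standard Gaussian. By (3.2), the Schwarz inequality and Lemma 3.2, $G(w,\cdot)$ is a $\sqrt{c_0t}$-Lipschitz function of $(\xi_i)$. Thus (3.3) holds, with $v=c_0t$, for

$$\Delta(w)=G(w,W)-EG(w,W).$$

(c) *The choice of a word.* Give a word with integers $i_1,\dots,i_N$ the weight

$$p(w)=2^{-N-1}\prod_{n=1}^N\frac1{3K^2n_0(i_n+1)(i_n+2)}.$$

Then $\sum_wp(w)\le1$. Put $\mathcal E=-E\log p(\hat w)$.

For $Y\ge2$ and $y\ge0$, we have $\log(2+y)\le\log Y+y/Y$. With $Y=2+A/\eta$ this gives

$$E\sum_{n\le N}\log(2+a_n/\eta)\le\nu\log Y+1.$$

Hence $\mathcal E\le C(1+\nu)\Lambda(t)$. By Jensen's inequality, for all real $\kappa$,

$$\exp\big(\kappa E\Delta(\hat w)-\mathcal E\big)\le E\,p(\hat w)e^{\kappa\Delta(\hat w)}\le\sum_wp(w)Ee^{\kappa\Delta(w)}\le e^{\kappa^2c_0t/2}.$$

So $|E\Delta(\hat w)|\le(2c_0t\mathcal E)^{1/2}$. By independence, $E\Delta(\hat w)=EG(\hat w,W)-EG(\hat w,\tilde W)$. Combine this with (a). Q.E.D.

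**Theorem 4.2.** *Assume* (A2.1) *and* (A2.2). *For every initial state,*

$$0\le V^o-V\le V^o-V^c\le C\Big[c_0\Big(1+\frac{V^c}k\Big)\log(B+V^c)\Big]^{1/2}.\tag{4.1}$$

**Proof.** Take a clairvoyant policy with finite cost $J$. For any process $Y$, write $\hat Y=\int_0^\infty e^{-t}EY(t)\,dt$. Then $\hat\nu\le J/k$ and $|\hat X|+|\hat L|\le BJ$. By (2.2),

$$|\hat I|\le m\big(|\hat X|+|\hat L|+|b|\big).\tag{4.2}$$

Also $A(t)\le E|L(t)|+E|I(t)|$. Since $\nu$ and $A$ are nondecreasing, $\nu(t)\le e^t\hat\nu$ and $A(t)\le e^t\hat A$. It follows that $\Lambda(t)\le C[\log(B+J)+t]$.

Multiply the bound of Lemma 4.1 by $e^{-t}$, integrate and use the Schwarz inequality. The cost of applying $\pi$ with the independent noise $\tilde W$ is at most

$$J+C[c_0(1+J/k)\log(B+J)]^{1/2}.$$

This cost is an average of costs of timetables, so it is at least $V^o$. Let $J\downarrow V^c$. Q.E.D.

The bound is useful when $V^c$ is large, and many stations force this.

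**Corollary 4.3.** *Assume* (A2.1) *and* (A2.2). *If $F(x)\ge c_1|x|$ and all shedding prices are at least $c_1$, then*

$$V^c\ge c_1\Big[\frac1{14}\sum_j(\Sigma_{jj}/m)^{1/2}-|b|\Big].\tag{4.3}$$

*In particular, consider networks with $K\to\infty$, $p_{jj}=0$ and $m$ at most polynomial in $K$. Let $c_0$ and $|b|$ be bounded above, and let $c_1$, $k$, $c^s_j$ and $K\mu_j/m$ be bounded away from zero. Then*

$$V^o/V^c=1+O\big(K^{-1/4}\sqrt{\log K}\big).$$

**Proof.** Put $H=L+P'I$. By (2.2) and $X\ge0$,

$$X_j(t+u)\ge[W_j(t+u)-W_j(t)]^+-|b_j|u-[H_j(t+u)-H_j(t)].\tag{4.4}$$

Take $u=1/m\le1$. Multiply by $e^{-t-u}$, take expectations, integrate and sum over $j$:

$$|\hat X|\ge e^{-1}\sum_j\Big(\frac{\Sigma_{jj}}{2\pi m}\Big)^{1/2}-\frac{|b|+|\hat L|+|\hat I|}m.$$

Now (4.2) and $J\ge c_1(|\hat X|+|\hat L|)$ give (4.3).

If $p_{jj}=0$, then $\Sigma_{jj}\ge c^s_j\mu_j$. Under the further conditions, $V^c$ is thus at least a constant times $\sqrt K$, and (4.1) applies. Q.E.D.

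The condition on $K\mu_j/m$ holds for tandem lines, for equal parallel stations and for symmetric job shops.

Next we show that the square root is the correct order, even when the competitor is non-anticipative.

**Theorem 4.4.** *Take $P=0$, $\lambda_j=1/K$, $c^a_j=c^s_j=b_j=1$, $F(x)=|x|$ and $x=0$. Let each input and processor have a switch with $k_\alpha=1/8$, and let the shedding price be $1/2$. There is $c>0$ such that, for large $K$,* (A2.2) *holds with $B=K$,*

$$K/2\le V^c\le V\le2K\qquad\text{and}\qquad V^o-V\ge c\sqrt K.$$

**Proof.** The stations decouple. Consider one of them; its variance is $\sigma^2=2/K$. Since $\hat X=1+\hat I-\hat L$, its cost is

$$\tfrac12+\tfrac12\hat X+\tfrac12\hat I+\tfrac18\hat\nu.\tag{4.5}$$

For times $0=t_0<t_1<t_2<\cdots$, possibly infinite from some point on, define

$$\mathcal D=\tfrac12+\tfrac12\sum_{i\ge0}\int_{t_i}^{t_{i+1}}e^{-t}(t-t_i)\,dt+\tfrac18\sum_{i\ge1}e^{-t_i}.$$

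Let $\mathcal D_*$ be the infimum. The choice $t_1=1$, $t_2=\infty$ shows that $\mathcal D_*<1$, whereas $\liminf\mathcal D\ge1$ as $t_1\to\infty$. Deleting $t_i$ lowers $\mathcal D$ by at least $e^{-t_i}[1/8-(t_i-t_{i-1})/2]$. Hence there is $\delta>0$ such that

$$\mathcal D\le\mathcal D_*+\delta\quad\text{implies}\quad\delta\le t_1\le1/\delta,\quad t_2-t_1\ge\delta.\tag{4.6}$$

Between sheddings, the mean reflection is at most $E\sup_s(-s-W(s))=\sigma^2/2$. So the feedback policy which empties the buffer exactly, at a nearly minimizing sequence of times, costs at most $\mathcal D_*+C\sigma^2$.

Now take a timetable, with positive shedding times $t_i$. On $[t_i,t_{i+1})$ we have $EX(t)\ge EX(t_i)+t-t_i$. Let $a$ be the nonrandom amount shed at $t_1$. Then

$$X(t_1)+[I(t_1)-I(t_1-)]\ge|X(t_1-)-a|.$$

Apart from the reflection term, $X(t_1-)$ is a constant plus $W(t_1)$. So the right side has mean at least $\sigma\sqrt{2t_1/\pi}-\sigma^2/2$. By (4.5), the cost is at least

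$$\mathcal D+\tfrac12(e^{-t_1}-e^{-t_2})\big(\sigma\sqrt{2t_1/\pi}-\sigma^2/2\big)^+.$$

By (4.6), for small $\sigma$ this exceeds $\mathcal D_*$ by a positive constant times $\sigma$. Sum over the $K$ stations. Q.E.D.

## 5. The Average Cost: An Explicit Nearly Optimal Policy

Theorem 4.2 does not identify a good timetable, and it weakens as $k\to0$. For the average cost both points can be dealt with, if customers are shed at few places.

Assume (A2.1) and (A2.3). Let $D$ be the set of stations with an input or link switch leading into them, and let $d$ be their number. For $j\in D$, let $q_j$ be the least price of such a switch and $k_j$ the fixed cost of that switch. Put $q_*=\min q_j$. Loss rates $\ell\ge0$ are always supported on $D$, and we start from $x=0$.

Let $X^\ell$ be the reflection of $Z(t)-\ell t$. By Lemma 3.1, $Eh\cdot X^\ell(t)$ increases to a limit $N(\ell)$, which is convex and nonincreasing in $\ell$. Define the *static value*

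$$S=\inf_\ell\,[q\cdot\ell+N(\ell)].$$

This is a convex problem in $d$ variables.

If $\delta=R^{-1}(\ell-b)>0$, all moments of $h\cdot X^\ell(t)$ are bounded. To see this, choose a vector $\beta>0$ with $R^{-1}\beta\le\delta$. Let $\bar X=W-\beta t+Y$ be the coordinatewise reflection of $W-\beta t$. Then

$$\bar X=Z-\ell t+R\big[(\delta-R^{-1}\beta)t+R^{-1}Y\big],$$

so $h\cdot X^\ell\le h\cdot\bar X$ by Lemma 3.1. Taking $\ell$ to be a large multiple of $\lambda$ shows that $S<\infty$.

For nonnegative step functions $\phi=(\phi_j,\ j\in D)$ on $[0,T)$, and $t\ge T$, define

$$\Psi_t(\phi)=\sup\{\langle z,Z\rangle_t:\ z\in\mathcal Z_T,\ z_j\le\phi_j\text{ for }j\in D\}.$$

Its mean $\psi(\phi)$ does not depend on $t$. Call a pair $(\ell,n)$ *feasible* if

$$n\ge\psi(\phi)-\ell\cdot\textstyle\int\phi\qquad\text{for all }T\text{ and }\phi.$$

**Lemma 5.1.** *Let $I$ and $L$ be any nondecreasing processes satisfying* (2.2), *with $L$ supported on $D$. Suppose that, along some $t_i\to\infty$,*

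$$EL(t_i)/t_i\to\ell,\qquad t_i^{-1}\int_0^{t_i}Eh\cdot X(t)\,dt\to n.$$

*Then $(\ell,n)$ is feasible.*

**Proof.** By Lemma 3.1, for $t\ge T$,

$$h\cdot X(t)\ge\Psi_t(\phi)-\sum_{j\in D}\int\phi_j(t-s)\,dL_j(s).$$

The integral of the last sum over $t\in[T,t_i]$ is at most $L(t_i)\cdot\int\phi$. Take expectations and divide by $t_i$. Q.E.D.

The next lemma says that a slightly larger constant loss rate nearly matches any feasible holding cost.

**Lemma 5.2.** *Let $(\ell,n)$ be feasible. Let $0<\theta\le1$, $g>0$ and $0<u<T$. Put*

$$A=n+2u(|\ell|+g|\lambda|)+\frac{3c_0d}{\theta g}\log\frac{eT}u.$$

*If $g\rho T\ge A$, then $N\big((1+\theta)^2(\ell+2g\lambda)\big)\le A$.*

**Proof.** (a) Put

$$p=\Big\lceil\frac{\log(T/u)}{\log(1+\theta)}\Big\rceil\le\frac2\theta\log\frac{eT}u,\qquad u_i=u(1+\theta)^i.$$

A *profile* is a nonincreasing function on $[0,T)$ which equals one on $[0,u)$, is constant on each $[u_{i-1},u_i)$, and takes values in $\{(1+\theta)^{-i}:0\le i\le p\}$. There are at most $\binom{2p}p\le4^p$ profiles.

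Let $z\in\mathcal Z_T$, and let $\phi_j$ be the least profile above $z_j$. For $s\ge u$, monotonicity gives

$$\phi_j(s)\le(1+\theta)\,z_j\big(s/(1+\theta)\big)+u/T.$$

Therefore

$$\textstyle\int\phi_j\le(1+\theta)^2\int z_j+2u.\tag{5.1}$$

(b) All entrances are in $D$. So, by Lemma 3.2, the variables in the definition of $\Psi_t(\phi)$ have variance at most $c_0\lambda\cdot\int\phi$. Put $\kappa=2g/c_0$ and

$$\Delta_t=\max_\phi\big[\Psi_t(\phi)-\psi(\phi)-g\lambda\cdot\textstyle\int\phi\big],$$

the maximum being over all $d$-tuples of profiles. By (3.3), $Ee^{\kappa\Delta_t}\le4^{pd}$.

By (5.1) and feasibility,

$$\Xi_t:=\sup_{z\in\mathcal Z_T}\big[\langle z,Z\rangle_t-(1+\theta)^2(\ell+g\lambda)\cdot\textstyle\int z\big]\le n+2u(|\ell|+g|\lambda|)+\Delta_t.$$

Thus $\Xi_t$ is stochastically at most $A_0+\mathbf e/\kappa$, where $\mathbf e$ is a unit exponential variable and

$$A_0=n+2u(|\ell|+g|\lambda|)+\kappa^{-1}pd\log4\le A-2/\kappa.$$

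(c) Let $Q_i=h\cdot X^{\ell'}(iT)$, where $\ell'=(1+\theta)^2(\ell+g\lambda)+g\lambda$. Lemma 3.3 gives

$$Q_{i+1}\le(Q_i-g\rho T)^++\Xi_{(i+1)T},$$

and the $\Xi_{iT}$ are independent. Since $g\rho T\ge A_0+2/\kappa$, the sequence $(Q_i-g\rho T)^+$ is dominated by a reflected random walk with steps $(\mathbf e-2)/\kappa$.

By Kingman's bound [19], the mean of such a walk, started at zero, is at most the variance of a step divided by twice its absolute mean. Here that is $1/(2\kappa)$. Hence $EQ_i\le A_0+3/(2\kappa)\le A$. Finally, $\ell'\le(1+\theta)^2(\ell+2g\lambda)$. Q.E.D.

**Theorem 5.3.** *Assume* (A2.1), (A2.3) *and $S>0$. Put*

$$r=\frac{c_0\,d\,\lambda\cdot q}{S^2},\qquad\theta=\Big[r\log\Big(e+\frac{\lambda\cdot q}{r\rho q_*}\Big)\Big]^{1/3}.$$

*Then*

$$(1-18\theta)S\le\gamma^c\le\gamma\le\gamma^o\le S+\Big(2S\sum_{j\in D}k_j/q_j\Big)^{1/2}.\tag{5.2}$$

*The upper bound is approached by timetables which never stop a processor, and which shed $\ell_jw_j$ at station $j$ every $w_j=\sqrt{2k_j/\ell_j}$ units of time, with $\ell$ nearly optimal for $S$. (Small $w_j$ are used if $k_j=0$.) The lower bound holds for all nondecreasing $I,L$ as in Lemma* 5.1, *with no switching costs.*

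**Proof.** By Lemma 5.1, a policy of finite cost yields a feasible pair with $n+q\cdot\ell$ at most that cost. So it is enough to show that

$$n+q\cdot\ell\ge(1-18\theta)S\quad\text{for each feasible pair.}\tag{5.3}$$

We can suppose that $\theta\le1/18$ and $n+q\cdot\ell\le S$. In Lemma 5.2, take

$$g=\frac{\theta S}{\lambda\cdot q},\qquad u=\theta q_*,\qquad T=\frac{2\lambda\cdot q}{\theta\rho}.$$

Then $g\rho T=2S$, and $T>u$ because $\rho\le|\lambda|$. The second term of $A$ is at most $4\theta S$. Since $\theta^{-2}\le1/r$, we have $\log(eT/u)\le3\theta^3/r$, so the third term is at most $9\theta S$. Thus $A\le n+13\theta S\le2S$, and the lemma gives

$$S\le(1+\theta)^2(q\cdot\ell+2\theta S)+n+13\theta S\le n+q\cdot\ell+18\theta S.$$

For the upper bound, put $L_j(t)=\ell_jw_j\lfloor t/w_j\rfloor$. The path $\ell t-L(t)$ is nonnegative. By Lemma 3.1 and (3.1),

$$h\cdot X(t)\le h\cdot X^\ell(t)+|\ell t-L(t)|.$$

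The average cost is therefore at most

$$q\cdot\ell+N(\ell)+\sum_{j:\ell_j>0}(k_j/w_j+\ell_jw_j/2).$$

With the stated periods, the last sum is $\sum\sqrt{2k_j\ell_j}\le(2q\cdot\ell\sum k_j/q_j)^{1/2}$. Q.E.D.

**Comment on the size of $r$.** Let $b=0$, and let $D$ be the set of entrances. If $N(\ell)<\infty$, then under constant shedding both $EI(t)/t$ and $EH(t)/t$ tend to $\delta=R^{-1}\ell$. Averaging (4.4) over $t$ and optimizing $u$ gives

$$N(\ell)\ge\sum_j\frac{h_j\Sigma_{jj}}{8\pi\delta_j}.$$

Also $\delta\le\mu\max_{i\in D}(\ell_i/\lambda_i)$. Put $K_h=\sum_jh_j\Sigma_{jj}/\mu_j$. It follows that $S^2\ge K_h\min_{i\in D}(\lambda_iq_i)/(2\pi)$, and so

$$r\le\frac{2\pi c_0d}{K_h}\cdot\frac{\lambda\cdot q}{\min_{i\in D}\lambda_iq_i}.$$

If $p_{jj}=0$, then $K_h\ge\sum h_jc^s_j$. So, with one entrance and $h_jc^s_j$ bounded below, $r=O(c_0/K)$ for every routing matrix.

Some restriction on $d$ is needed when switching is free. Take $K$ balanced parallel exponential stations, each with its own switch, and $h=\mathbf 1$. The static cost of a station is $2\sqrt{\lambda_jq_j}$, while reflection at the best upper barrier costs $\sqrt{2\lambda_jq_j}$.

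**Jackson networks with arbitrary linear holding costs.** Under (A2.3) it does not pay to stop a processor. With value-added costs it can pay, so the number of useful controls is of order $K$. But any part of the network sees these controls only as losses at its own entrances. Lemma 5.1 applies to that part, since it needs no non-anticipativity.

Let there be one entrance, with input rate $\lambda$ (now a scalar), price $q$ and fixed cost $k$, and no link switches. For any vector $h>0$, define

$$\mathrm{TV}(h)=\sum_j\Big(h_j-\min_{i:\,p_{ij}>0}h_i\Big)^+,$$

where the term for the entrance is taken to be $h_j$. Let $\|h\|_*$ be the Lipschitz constant of $h\cdot x$ in the norm $\|\cdot\|$.

**Theorem 5.4.** *Assume* (A2.1), *the switch structure just described, $b=0$, $p_{jj}=0$ and $c^a_j=c^s_j=1$. Let $F(x)=h\cdot x$ with any $h>0$. Put*

$$S=2\sqrt{\lambda q|h|},\qquad\Lambda=\log\big(eK|\mu|/\min_j\rho_j\big).$$

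*Then, even if all processors can be stopped at no cost,*

$$S\Big[1-32\Big(\frac{\Lambda\,\mathrm{TV}(h)}{|h|}\Big)^{1/3}\Big]\le\gamma^c\le\gamma\le\gamma^o\le S+\sqrt{2kS\|h\|_*/q}.$$

**Proof.** Here $\Sigma_{jj}=2\mu_j$ and $\Sigma_{ij}=-\mu_ip_{ij}-\mu_jp_{ji}$ for $i\ne j$. By Harrison and Williams [18], the reflection of $W(t)-R\delta t$, with $\delta>0$, then converges in law to independent exponential variables with means $\mu_j/\delta_j$. Thus, if a fraction $f$ of each input is shed at a constant rate, each station has limiting mean $1/f$.

(a) Take $\ell=f\lambda$ with $f=(|h|/\lambda q)^{1/2}$. Constant shedding then costs $S$, and $q\ell=S/2$. Shedding with period $w$ changes the input by a path with values in $[0,\ell w]$. By (3.2) and summation by parts, it changes the state by at most $\ell w$ in the norm $\|\cdot\|$. Minimizing $k/w+\|h\|_*\ell w$ gives the upper bound.

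(b) Take any policy of finite cost. There are $t_i\to\infty$ along which $E|X(t_i)|$ is bounded, $E|L(t_i)|/t_i\to f\lambda$, and the time average of each $EX_j$ converges to some $n_j$. By (2.2), $EI(t_i)/t_i\to f\mu$.

Let $U$ be a set of $K_U>0$ stations. It is itself a network, with input rates

$$\lambda^U_j=\lambda_j+\sum_{i\notin U}\mu_ip_{ij},$$

the same $\mu_j$, and a covariance of the same form. Its numbers $\rho_j^U$ are at least $\rho_j$, since deleting stations reduces the mean number of returns to $j$. Let $d_U$ be its number of entrances.

On $U$, equation (2.2) holds with the losses $L_j+\sum_{i\notin U}p_{ij}I_i$. These are supported on the entrances of $U$ and have rates $f\lambda^U$. By Lemma 5.1 with unit holding costs, $(f\lambda^U,n_U)$ is feasible, where $n_U=\sum_{j\in U}n_j$. Feasibility persists if $f$ is increased, so we can suppose that $f>0$.

Put $\theta=(\Lambda d_U/K_U)^{1/3}$. We claim that

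$$n_U\ge(1-32\theta)K_U/f.\tag{5.4}$$

We can suppose that $\theta\le1/32$ and $n_U\le K_U/f$. Use Lemma 5.2 with $c_0=4$, $\rho=\min_{j\in U}\rho^U_j$ and

$$g=\theta f,\qquad u=\frac{\theta K_U}{f^2|\lambda^U|},\qquad T=\frac{2K_U}{\theta f^2\rho}.$$

Since $|\lambda^U|\le|\mu|$ and $\theta\ge K^{-1/3}$, we have $\log(eT/u)\le2\Lambda$. Hence $A\le n_U+28\theta K_U/f\le g\rho T$. The lemma and the product form give

$$\frac{K_U}{f(1+\theta)^2(1+2\theta)}\le n_U+\frac{28\theta K_U}f,$$

which implies (5.4).

(c) Apply (5.4) to $U=\{j:h_j>y\}$ and integrate over $y>0$. The integrals of $K_U$ and $d_U$ are $|h|$ and $\mathrm{TV}(h)$. By Hölder's inequality,

$$\sum_jh_jn_j\ge\frac{|h|}f\Big[1-32\big(\Lambda\,\mathrm{TV}(h)/|h|\big)^{1/3}\Big].$$

Add $\lambda qf$ and minimize over $f$. Q.E.D.

For example, take a line whose holding costs increase from $1$ to $2$. Then $\mathrm{TV}(h)=2$ and $\|h\|_*\le4$. With $\lambda,q,k$ fixed, periodic closing of the input is optimal up to a relative error $O(K^{-1/4})$.

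## 6. Weak Convergence and the Physical Network

Fix the network and let $\epsilon\to0$. Constants can now depend on the network.

We work in continuous time, with the convention of [1], [2] that each processor generates potential services continually. Each potential service has an independent routing mark. It is wasted if the station is empty or stopped. The controls are non-anticipative, and so a service is used or wasted before its mark is seen.

**A6.1.** *The arrivals and potential services are independent renewal processes with continuous interevent distributions. Their rates satisfy $\lambda^\epsilon\to\lambda$ and $(\lambda^\epsilon-R\mu^\epsilon)/\sqrt\epsilon\to b$, and their squared coefficients of variation converge to $c^a_j,c^s_j$. The residual lifetimes have fourth moments which are bounded uniformly in $\epsilon$ and the age. The scaled initial states $x^\epsilon$ converge to $x$.*

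Scale time by $\epsilon$ and customer counts by $\sqrt\epsilon$, and use the costs of Section 2. Let $V^\epsilon$ and $\gamma^\epsilon$ be the optimal costs. Let $Z^\epsilon$ be the net input if every arrival and potential service took effect, and let $I^\epsilon$ count the wasted services. Then

$$X^\epsilon=x^\epsilon+Z^\epsilon+M^\epsilon+RI^\epsilon-L^\epsilon,\tag{6.1}$$

where the martingale $M^\epsilon$ centers the marks of the wasted services. With $E_t$ the expectation given the past, Doob's inequality gives

$$E_t\sup_{s\le T}|M^\epsilon(t+s)-M^\epsilon(t)|^2\le C\sqrt\epsilon\,E_t|I^\epsilon(t+T)-I^\epsilon(t)|.\tag{6.2}$$

We use the functional central limit theorem for renewal processes with marks [2], [12], and the usual moment bounds for random walks. Given the past, $Z^\epsilon(t+\cdot)-Z^\epsilon(t)$ converges in law to $Z$, and its supremum on $[0,T]$ has third moment at most $C(1+T)^3$. The past affects only the first residual lifetimes. So, by (A6.1), both statements are uniform in $t$ and the past.

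To apply an impulse of size $a$, keep the switch off until it has cancelled $\lfloor a/\sqrt\epsilon\rfloor$ customers or potential services. This requires no observation of any queue.

**Theorem 6.1.** *Assume* (A2.1), (A2.2) *and* (A6.1). *Then $\liminf_\epsilon V^\epsilon\ge V^c$. For each $\delta>0$ there is a finite timetable whose physical costs have $\limsup$ at most $V^o+\delta$. Its asymptotic optimality gap is thus at most $\delta$ plus the right side of* (4.1).

**Proof.** (a) Take policies with bounded costs. For each $t$, the mean loss and the mean number of switchings on $[0,t]$ are bounded. By (6.1), as in (4.2), so is $E|I^\epsilon(t)|$. Hence $M^\epsilon\to0$.

Each potential event at a switch which is off is a lost customer or a wasted service. Such events occur at a rate of order $1/\epsilon$, while only $O(1/\sqrt\epsilon)$ are lost or wasted. So, on bounded intervals, the durations of the closures tend to zero in probability.

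Regard the idleness, the losses at each switch and the switching counts as random measures. They are tight in the vague topology. Take a weakly convergent subsequence, jointly with $Z^\epsilon$, and use the Skorohod representation. The limit satisfies (2.2), and its losses occur only at the corresponding switching instants.

Let $[s,t]$ contain no limit instant at which processor $j$ is stopped, and let $s,t$ not be atoms of the limit measures. To include time zero, allow $s<0$, with the state held at its initial value. For small $\epsilon$, $X^\epsilon_j$ is a one dimensional reflection on $[s,t]$. With $y^\epsilon_j=X^\epsilon_j-I^\epsilon_j$,

$$I^\epsilon_j(t)-I^\epsilon_j(s)=\sup_{s\le u\le t}\big[y^\epsilon_j(s)-y^\epsilon_j(u)-X^\epsilon_j(s)\big]^+.$$

Now $y^\epsilon_j$ is the sum of a nonincreasing path and a path which converges uniformly to a continuous one. So this formula passes to the limit. Thus $I_j$ increases only when $X_j=0$ or when processor $j$ is stopped.

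Between switching instants, the limit is therefore given by the reflection map. By Lemma 3.4, its jump at a switching instant is produced by at most one impulse for each switch used. Hence it is the state of a clairvoyant policy, and Fatou's lemma gives $\liminf V^\epsilon\ge V^c$.

(b) Take a nearly optimal timetable. Deleting its impulses after $t_0$ adds at most $Ce^{-t_0}(1+E|X(t_0)|)$ to the cost, and this is arbitrarily small for suitable large $t_0$. By (3.1) and (3.2), the remaining impulse times can be made distinct at arbitrarily small cost.

The physical state is now the reflection of $x^\epsilon+Z^\epsilon+M^\epsilon$ plus a bounded control path. The Lipschitz property and (6.2) give $M^\epsilon\to0$ and

$$E\big(|X^\epsilon(t)|+|I^\epsilon(t)|\big)^2\le C(1+t)^2.$$

As in (a), the closures have vanishing length. Between closures, the continuity of $\Gamma$ gives convergence. Across a closure, each limit of the increments satisfies the hypotheses of Lemma 3.4 with the prescribed size, and so it is the prescribed impulse. The moment bound now yields convergence of the costs. Q.E.D.

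**Theorem 6.2.** *Assume* (A2.1), (A2.3), (A6.1) *and $S>0$, and let there be no link switches. Then $\liminf_\epsilon\gamma^\epsilon\ge(1-18\theta)S$, with $\theta$ as in Theorem* 5.3. *For each $\delta>0$, periodic closing of the inputs gives average costs whose $\limsup$ is at most $\delta$ plus the right side of* (5.2).

**Proof.** (a) Take policies with bounded costs. For each $\epsilon$, choose $t_i\to\infty$ along which $E|X^\epsilon(t_i)|$ is bounded and the mean loss and holding rates converge, to $\ell^\epsilon$ and $n^\epsilon$. By (6.1), $\limsup_iE|I^\epsilon(t_i)|/t_i\le C$.

Fix $T$ and $\phi$. The time average of the mean of (6.2) is $O(\sqrt\epsilon)$. Repeat the proof of Lemma 5.1 with $Z^\epsilon+M^\epsilon$ in place of $Z$, and use (3.1):

$$n^\epsilon\ge\psi(\phi)-\ell^\epsilon\cdot\textstyle\int\phi-o(1).$$

Each limit of $(\ell^\epsilon,n^\epsilon)$ is therefore feasible, and (5.3) applies.

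(b) Choose $\ell$ nearly optimal for $S$. Since $N(\ell)<\infty$, (2.2) gives $R^{-1}(\ell-b)\ge0$. By adding a small multiple of $\lambda$, we can make this strict. Put $\ell'=\ell+g\lambda$ with $g>0$ small.

Close input $j$ at each positive multiple of $w_j$, for a scaled time $\sqrt\epsilon\,\ell'_jw_j/\lambda_j$. Let $\bar L^\epsilon_j$ be $\lambda_j/\sqrt\epsilon$ times the cumulative closed time. Then $\ell'_jt-\bar L^\epsilon_j(t)\ge0$, and its time average tends to $\ell'_jw_j/2$. By Lemma 3.1 and (3.1),

$$h\cdot X^\epsilon(t)\le Q(t)+|\ell't-\bar L^\epsilon(t)|,$$

where $Q=h\cdot\Gamma(\tilde y)$ and $\tilde y=x^\epsilon+Z^\epsilon+M^\epsilon-(L^\epsilon-\bar L^\epsilon)-\ell't$.

Consider a window of length $T$. The increments of $L^\epsilon-\bar L^\epsilon$ tend to zero in conditional mean square, uniformly, by the law of large numbers. By the least element property, the increment of $I^\epsilon$ is at most $C$ times the oscillation of $Z^\epsilon+M^\epsilon-L^\epsilon$. So (6.2) shows that the increments of $M^\epsilon$ tend to zero in the same sense.

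Lemma 3.3 gives $Q(t+T)\le Y(t)+\Xi$, where $Y(t)=(Q(t)-g\rho T)^+$. The first two conditional moments of $\Xi$ converge uniformly to those of $h\cdot X^\ell(T)$. They are thus bounded by $m_1=N(\ell)+o(1)$ and, for small $\epsilon$, by a constant $m_2$ which does not depend on $T$. Since $Q^2\ge Y^2+2g\rho TY$,

$$EQ(t+T)^2\le EQ(t)^2-2(g\rho T-m_1)EY(t)+m_2.$$

For large $T$, the long run average of $EQ$ is therefore at most $m_1+m_2/[2(g\rho T-m_1)]$. Let $\epsilon\to0$ and then $T\to\infty$. The $\limsup$ of the cost is at most

$$q\cdot\ell'+N(\ell)+\sum_{j\in D}(k_j/w_j+\ell'_jw_j/2).$$

Choose $g$ small and the $w_j$ as in Theorem 5.3. Q.E.D.

**Remarks on extensions.** Theorems 6.1 and 6.2 let $\epsilon\to0$ for a fixed network; they do not say how small $\epsilon$ must be in terms of $K$. We do not claim that the exponent $1/3$ in Section 5 is the best possible. Finite buffers with forced closures, and state dependent rates, are not covered, because Lemma 3.1 does not apply to them.
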